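\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Variational Schatten-$p$ Bound for Tensor Unfoldings via Gram--Schmidt Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A CANDECOMP/PARAFAC (CP) decomposition writes a tensor as a sum of rank-1 components, and penalizing the lengths of their factors is a convenient way to promote low rank.
Cheng et al.\ justified such a penalty by showing that, for $0<p\le1$, the variational Schatten-$p$ quasi-norm bounds the Schatten-$p$ quasi-norm of every unfolding.
Their argument leaves the main difficulty to Thompson's theorem on singular values of matrix sums.
We prove the bound at full strength from the singular value decomposition (SVD) alone, using elementary facts about vectors and numbers.
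We sort the components by size, orthogonalize their left factors in that order, and average the tangent lines of $t^p$. The Cauchy--Schwarz inequality then finishes the proof.
No min--max principle, majorization, matrix triangle inequality or reduction to positive semidefinite matrices is needed.
The same argument covers concave penalties and gives Rotfel'd's trace inequality as a consequence.
\end{abstract}

\section{Introduction}
Images, videos and other multi-dimensional data are often recovered under a low-rank prior. For a tensor, this prior can refer to the number of components in a CP decomposition or to the ranks of the unfolding matrices. Both are hard to minimize, so they are commonly replaced by Schatten-$p$ surrogates with $0<p\le1$ \cite{fan2019,giampouras,fan2023}.

The main theorem of Cheng et al.\ \cite[Theorem~1]{cheng} links the two notions: one penalty on the CP factors controls all unfoldings at once. Its content is the matrix inequality
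\begin{equation}
\label{eq:core}
\Big\|\sum_{r=1}^R\mathbf a_r\mathbf b_r^T\Big\|_{S_p}^p\le\sum_{r=1}^R\|\mathbf a_r\|^p\|\mathbf b_r\|^p .
\end{equation}
This inequality is known, and it is usually deduced from the subadditivity of $\|\cdot\|_{S_p}^p$. However, that deduction only moves the difficulty. Applying \eqref{eq:core} to the concatenated SVDs of two matrices gives subadditivity back, so the two statements are equivalent. A simpler proof has to establish \eqref{eq:core} directly.

Our contributions are as follows:
\begin{itemize}
\item We prove the theorem for every tensor order, number of components, unfolding and $p\in(0,1]$, without quoting any inequality about eigenvalues or singular values.
\item We identify one explicit matrix, built by Gram--Schmidt orthogonalization, that handles all components together and replaces the usual chain of matrix theorems.
\item We show that the argument applies to any nondecreasing concave penalty vanishing at zero.
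\end{itemize}
The novelty lies in the proof, not in the inequalities. The excess risk bound in \cite{cheng} is a separate result and is not treated here.

\section{RELATED WORK}
\subsection{Variational Forms of the Schatten-$p$ Quasi-Norm}
Fan et al.\ \cite{fan2019} expressed the matrix quasi-norm through the columns of two factors for a discrete family of exponents. Giampouras et al.\ \cite[Theorem~2]{giampouras} proved \eqref{eq:core} for all $p\in(0,1]$ by repeatedly applying a theorem of Thompson \cite{thompson}. Valtonen \"Ornhag et al.\ \cite[Theorem~1]{ornhag} treated concave penalties by quoting a subadditivity theorem from \cite{uchiyama}. In operator theory, the corresponding fact is that the $p$-nuclear operators on a Hilbert space form the Schatten class \cite{oloff}.

For tensors, Fan et al.\ \cite{fan2023} gave variational forms in terms of CP factors. The proof of the unfolding bound, as printed in an earlier arXiv version of \cite{cheng}, follows \cite{giampouras} and removes one component at a time with Thompson's theorem.

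\subsection{Subadditivity of Concave Singular Value Penalties}
Subadditivity is due to McCarthy \cite{mccarthy} for $t^p$ and to Rotfel'd \cite{rotfeld} for concave functions. A concise recent treatment is given by Bourin and Zhang \cite[Section~2]{bourinzhang}. The min--max principle gives the Fan--Hoffman lemma, and with a polar decomposition this gives Thompson's matrix triangle inequality. Eigenvalue monotonicity then reduces the problem to positive semidefinite matrices, which need their own argument, such as \cite[Proposition~4.1]{bourin}.

There are other routes. One integrates a determinant inequality \cite{seiler}. Iglesias et al.\ \cite{iglesias} work directly with factorizations, using a theorem on superstochastic matrices and Birkhoff's theorem.

\subsection{Majorization and Tangent Lines}
The route closest to ours goes through tail sums. If $s_r=\|\mathbf a_r\|\|\mathbf b_r\|$ is nonincreasing, Mirsky's approximation theorem \cite{mirsky} and the nuclear norm triangle inequality give $\sum_{i>\ell}\sigma_i\le\sum_{r>\ell}s_r$ for every $\ell$, where the $\sigma_i$ are the singular values of the sum. A majorization theorem of Karamata--Tomi\'c--Weyl type \cite{marshall} then yields \eqref{eq:core}.

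We borrow three classical ideas. Tangent lines with ordered slopes appear in the usual proof of that majorization theorem. Averaging tangent lines against squared inner products is the usual proof of Klein's inequality \cite{carlen}. Our last step is the standard proof of \eqref{eq:core} for $p=1$. What we add is the choice of matrix in \eqref{eq:G}, which joins these ideas into one estimate and removes the intermediate theorems. We have not seen this argument elsewhere.

\section{THE PROPOSED PROOF}
\subsection{Preliminaries}
Scalars, vectors, matrices and tensors are written $t$, $\mathbf t$, $\mathbf T$ and $\mathcal T$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\circ$ denote the Euclidean inner product, the Euclidean norm and the outer product.

\begin{definition}
A real matrix $\mathbf M$ of rank $k$ has a compact SVD $\mathbf M=\sum_{i=1}^k\sigma_i\mathbf x_i\mathbf y_i^T$, where $\sigma_i>0$ and each of the families $(\mathbf x_i)$ and $(\mathbf y_i)$ is orthonormal. We set $\|\mathbf M\|_{S_p}^p=\sum_{i=1}^k\sigma_i^p$.
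\end{definition}

\begin{definition}
Let $\mathcal T=\sum_{r=1}^R\mathbf u_r^{(1)}\circ\cdots\circ\mathbf u_r^{(D)}$ with $\mathbf u_r^{(d)}\in\mathbb R^{I_d}$. For a nonempty set $\mathfrak D\subseteq\{1,\dots,D\}$, the corresponding unfolding is $\mathbf T_{(\mathfrak D)}=\sum_{r=1}^R\mathbf a_r\mathbf b_r^T$, where
\[
\mathbf a_r=\operatorname{vec}\big(\circ_{d\in\mathfrak D}\mathbf u_r^{(d)}\big),\qquad
\mathbf b_r=\operatorname{vec}\big(\circ_{d\notin\mathfrak D}\mathbf u_r^{(d)}\big).
\]
An empty outer product is the scalar $1$.
\end{definition}

Summing the squared entries of an outer product shows that
\begin{equation}
\label{eq:s}
s_r\triangleq\|\mathbf a_r\|\|\mathbf b_r\|=\prod_{d=1}^D\|\mathbf u_r^{(d)}\|.
\end{equation}
We also use the fact that the concave function $t^p$, $0<p\le1$, lies below its tangent lines:
\begin{equation}
\label{eq:tangent}
t^p\le(1-p)s^p+p\,s^{p-1}t\qquad(s,t>0).
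\end{equation}

\subsection{Variational Schatten-$p$ Bound for CP Decomposition}
\begin{theorem}[Cheng et al.\ \cite{cheng}]
\label{thm:main}
Let $0<p\le1$ and $q=pD$. For every decomposition $\mathcal T=\sum_{r=1}^R\mathbf u_r^{(1)}\circ\cdots\circ\mathbf u_r^{(D)}$ and every nonempty $\mathfrak D\subseteq\{1,\dots,D\}$,
\begin{align}
\|\mathbf T_{(\mathfrak D)}\|_{S_p}^p
&\le\sum_{r=1}^R\Big(\prod_{d=1}^D\|\mathbf u_r^{(d)}\|^q\Big)^{1/D}\label{eq:first}\\
&\le\frac1D\sum_{r=1}^R\sum_{d=1}^D\|\mathbf u_r^{(d)}\|^q.\label{eq:second}
\end{align}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:second} is the AM--GM inequality for each $r$. By \eqref{eq:s}, inequality \eqref{eq:first} says that $\sum_i\sigma_i^p\le\sum_rs_r^p$, where $\mathbf M=\mathbf T_{(\mathfrak D)}=\sum_i\sigma_i\mathbf x_i\mathbf y_i^T$ is a compact SVD. We may assume $\mathbf M\ne\mathbf 0$. Discard the zero components and sort the rest so that $s_1\ge\cdots\ge s_R>0$.

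\emph{Step 1: Orthogonalize.}
Apply Gram--Schmidt to $\mathbf a_1,\dots,\mathbf a_R$ to obtain $\mathbf v_1,\dots,\mathbf v_R$, with $\mathbf v_r=\mathbf 0$ whenever $\mathbf a_r$ lies in the span of its predecessors. The nonzero $\mathbf v_j$ are orthonormal, and $\mathbf a_r\in\operatorname{span}(\mathbf v_1,\dots,\mathbf v_r)$. Put
\begin{equation}
\label{eq:G}
\mathbf G=\sum_{j=1}^Rs_j^{p-1}\mathbf v_j\mathbf v_j^T.
\end{equation}
On that span, $\mathbf G$ is diagonal in the nonzero $\mathbf v_j$, with entries $0<s_j^{p-1}\le s_r^{p-1}$ for $j\le r$. Hence
\begin{equation}
\label{eq:Ga}
\|\mathbf G\mathbf a_r\|\le s_r^{p-1}\|\mathbf a_r\|.
\end{equation}

\emph{Step 2: Average the tangent lines.}
Let $w_{ij}=\langle\mathbf x_i,\mathbf v_j\rangle^2$. The unit vector $\mathbf x_i=\mathbf M\mathbf y_i/\sigma_i$ lies in the span of the $\mathbf a_r$, so $\sum_jw_{ij}=1$. Bessel's inequality gives $\sum_iw_{ij}\le1$. Take $t=\sigma_i$ and $s=s_j$ in \eqref{eq:tangent}, multiply by $w_{ij}$, and sum over $i$ and $j$:
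\begin{equation}
\label{eq:avg}
\sum_i\sigma_i^p\le(1-p)\sum_js_j^p+p\sum_i\sigma_i\langle\mathbf x_i,\mathbf G\mathbf x_i\rangle.
\end{equation}

\emph{Step 3: Apply Cauchy--Schwarz.}
We have $\sigma_i\mathbf x_i=\mathbf M\mathbf y_i=\sum_r\langle\mathbf y_i,\mathbf b_r\rangle\mathbf a_r$. The Cauchy--Schwarz and Bessel inequalities, followed by \eqref{eq:Ga}, give
\begin{align}
\sum_i\sigma_i\langle\mathbf x_i,\mathbf G\mathbf x_i\rangle
&=\sum_r\sum_i\langle\mathbf x_i,\mathbf G\mathbf a_r\rangle\langle\mathbf y_i,\mathbf b_r\rangle\nonumber\\
&\le\sum_r\|\mathbf G\mathbf a_r\|\|\mathbf b_r\|\le\sum_rs_r^p.\label{eq:cs}
\end{align}
Substituting \eqref{eq:cs} into \eqref{eq:avg} proves \eqref{eq:first}.
\end{proof}

The right side of \eqref{eq:second} is the variational quasi-norm $\|\mathcal T\|_{VS_p}^p$ of \cite{cheng}. The proof allows linearly dependent factors and places no upper limit on $R$, so it covers overspecified CP ranks without a separate case.

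\section{Worked Example}
\label{sec:example}
Take $D=2$, $p=1/2$ and
\[
\mathbf a_1=\begin{bmatrix}4\\0\end{bmatrix},\quad
\mathbf b_1=\begin{bmatrix}1\\0\end{bmatrix},\quad
\mathbf a_2=\begin{bmatrix}3/5\\4/5\end{bmatrix},\quad
\mathbf b_2=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Then $s_1=4$ and $s_2=1$. Gram--Schmidt returns the standard basis, so $\mathbf G=\operatorname{diag}(1/2,1)$, $\|\mathbf G\mathbf a_1\|=2$ and $\|\mathbf G\mathbf a_2\|=\sqrt{0.73}$. The singular values satisfy $\sigma_1^2+\sigma_2^2=17$ and $\sigma_1\sigma_2=16/5$. The estimates \eqref{eq:avg} and \eqref{eq:cs} give
\[
\underbrace{\sqrt{\sigma_1}+\sqrt{\sigma_2}}_{\approx2.901}
\le\underbrace{\tfrac32+\tfrac12\big(2+\sqrt{0.73}\big)}_{\approx2.927}
\le\underbrace{\sqrt{s_1}+\sqrt{s_2}}_{=3}.
\]

\section{DISCUSSIONS}
\subsection{Influence of the Ordering}
The slope of $t^p$ is largest at the smallest components. Sorting ensures that no left factor has a coordinate along a direction whose slope exceeds its own, which is the reason for \eqref{eq:Ga}. This step cannot be dropped. In Section~\ref{sec:example}, orthogonalizing $\mathbf a_2$ first, with each direction keeping the slope of its component, gives $\|\mathbf G\mathbf a_1\|=4\sqrt{13}/5>2$, so \eqref{eq:Ga} fails.

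\subsection{Influence of the Penalty}
The proof uses only that the tangent lines have nonnegative intercepts and nonnegative, ordered slopes. It therefore also proves the following known results \cite{ornhag,rotfeld}.

\begin{corollary}
Let $f:[0,\infty)\to[0,\infty)$ be concave and nondecreasing with $f(0)=0$, and put $\Phi(\mathbf M)=\sum_if(\sigma_i(\mathbf M))$. Then
\[
\Phi\Big(\sum_r\mathbf a_r\mathbf b_r^T\Big)\le\sum_rf\big(\|\mathbf a_r\|\|\mathbf b_r\|\big).
\]
In particular, $\Phi(\mathbf A+\mathbf B)\le\Phi(\mathbf A)+\Phi(\mathbf B)$ for real matrices of the same size.
\end{corollary}

\begin{proof}
Sort the nonzero components as before. Let $g_j$ be the right derivative of $f$ at $s_j$, and let $c_j=f(s_j)-g_js_j$. Then $0\le g_1\le\cdots\le g_R$ and $f(t)\le c_j+g_jt$ for all $t\ge0$. Taking $t=0$ shows that $c_j\ge0$. With $\mathbf G=\sum_jg_j\mathbf v_j\mathbf v_j^T$, Steps 1--3 give
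\[
\sum_if(\sigma_i)\le\sum_jc_j+\sum_rg_rs_r=\sum_rf(s_r).
\]
For the last assertion, write $\mathbf A+\mathbf B$ as the sum of the rank-1 terms in the SVDs of $\mathbf A$ and $\mathbf B$.
\end{proof}

The restriction $p\le1$ in Theorem~\ref{thm:main} is necessary. For two identical components with $s_1=s_2=1$, inequality \eqref{eq:first} reads $2^p\le2$.

\subsection{Comparison with Earlier Proofs}
\begin{table}[t]
\centering
\caption{Main ingredients of proofs of \eqref{eq:core}, besides the SVD.}
\label{tab:compare}
\begin{tabular}{p{0.31\linewidth}p{0.58\linewidth}}
\toprule
Route & Ingredients\\
\midrule
Matrix triangle inequality \cite{thompson,bourinzhang} & Min--max principle, Fan--Hoffman lemma, eigenvalue monotonicity, positive semidefinite case, induction on $R$\\[2pt]
Determinants \cite{seiler} & Determinant inequality, integral formula for $t^p$\\[2pt]
Superstochastic matrices \cite{iglesias} & Superstochasticity theorem, Birkhoff's theorem, completion to square matrices\\[2pt]
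Tail sums \cite{mirsky,marshall} & Mirsky's theorem, nuclear norm triangle inequality, majorization theorem\\[2pt]
\textbf{This paper} & Gram--Schmidt, tangent line, Cauchy--Schwarz and Bessel inequalities\\
\bottomrule
\end{tabular}
\end{table}
Table~\ref{tab:compare} lists what each route requires. Each earlier route passes through at least one matrix theorem that needs its own proof. Here the only decomposed matrix is $\mathbf M$, whose SVD is already needed to state the result, and the three estimates \eqref{eq:Ga}, \eqref{eq:avg} and \eqref{eq:cs} are the whole argument. Some earlier methods yield more, such as Thompson's inequality in the positive semidefinite order. We do not recover that inequality, and Theorem~\ref{thm:main} does not need it.

\section{Conclusion}
We have given a self-contained proof that the variational Schatten-$p$ quasi-norm of a CP decomposition bounds the Schatten-$p$ quasi-norm of each unfolding. Orthogonalizing the components in decreasing order of size turns the tangent slopes of $t^p$ into a single matrix. Once that matrix is inserted, the Cauchy--Schwarz argument for the nuclear norm proves the bound for every $0<p\le1$.

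\end{document}
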